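\documentclass[a4paper,11pt]{article}

\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[algoruled, noline, noend, linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\calA}{\mathcal A}
\newcommand{\calD}{\mathcal D}
\newcommand{\calK}{\mathcal K}
\newcommand{\calO}{\mathcal O}
\newcommand{\calT}{\mathcal T}
\newcommand{\calU}{\mathcal U}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\title{The logarithmic delay of block triangular Krylov methods \\
for Fr\'echet derivatives of matrix functions}
\author{Claude}
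\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The action $L_f(A,E)\vc b$ of the Fr\'echet derivative of a matrix function is commonly approximated from the Krylov subspace of
\[
 \calA=\begin{bmatrix} A & E\\ 0 & A\end{bmatrix}.
\]
The existing analysis depends on $A$ only through its numerical range. It does not tell whether the faster convergence that Krylov methods for $f(A)\vc b$ owe to clustered or outlying eigenvalues survives differentiation. We show that, in exact arithmetic, it survives with a logarithmic delay. For every matrix $A$ and every $f$ analytic on its numerical range, the ideal GMRES error bound for $k$ Arnoldi steps for $f(A)\vc b$ carries over to the modified Arnoldi method of Kressner and Oehme after $\calO(k\log(2+k\log 2\kappa))$ steps. Here $\kappa$ is a condition number defined through the numerical range. The order $k\log k$ is sharp. For functions such as the inverse, the square root and the logarithm, we construct symmetric positive definite matrices, with $\kappa$ polynomial in $k$, on which the error of $k$ Lanczos steps tends to zero, while the error of every approximation to the derivative from this subspace stays above a positive constant for $\frac14k\log k$ steps. The upper bound follows from a comparison between ideal GMRES for a block triangular matrix and for its block diagonal part, at shifts outside the numerical range. Without this restriction on the shift, order $k^2$ steps can be necessary. For real symmetric $A$ and sufficiently high accuracy, a randomized method that does not use $\calA$ avoids the delay.
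\end{abstract}

\section{Introduction}\label{sec:intro}

Let $A\in\C^{n\times n}$ and let $f$ be analytic in a neighborhood of the numerical range $W(A)=\{\vc x^*A\vc x:\|\vc x\|=1\}$, where $\|\cdot\|$ denotes the Euclidean norm or the spectral norm. Sensitivity analysis and gradient-based optimization for $f(A)\vc b$ require the vector
\[
 L_f(A,E)\vc b=\frac{\dd}{\dd t}f(A+tE)\vc b\,\Big|_{t=0}
\]
for given $E\in\C^{n\times n}$ and $\vc b\in\C^n$. For large $n$, the usual route to it is the identity~\cite{Higham,NH}
\begin{equation}\label{eq:embed}
 f(\calA)\begin{bmatrix}0\\ \vc b\end{bmatrix}=\begin{bmatrix}L_f(A,E)\vc b\\ f(A)\vc b\end{bmatrix},
 \qquad \calA=\begin{bmatrix}A&E\\0&A\end{bmatrix}.
\end{equation}
Kressner and Oehme~\cite{KO} modified the Arnoldi method for~\eqref{eq:embed} so that the projected matrix remains block triangular. With $\Pi_k$ the polynomials of degree at most $k$, they proved that the approximation $\vc v_N$ obtained after $N$ steps satisfies
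\begin{equation}\label{eq:KO}
 \|L_f(A,E)\vc b-\vc v_N\|\le 2(1+\sqrt2)^2\,\|E\|_F\|\vc b\|\inf_{q\in\Pi_{N-2}}\ \sup_{x\in W(A)}|f'(x)-q(x)|.
\end{equation}

A polynomial chosen in advance from knowledge of $W(A)$ also attains~\eqref{eq:KO}. The particular strength of a Krylov subspace method is that it adapts to $A$, and it often needs far fewer steps than $W(A)$ predicts. In the first experiment of~\cite{KO}, the derivative converges about as fast as the Arnoldi approximation to $f(A)\vc b$. This raises the question studied here: \emph{if $k$ steps suffice for the function, how many steps are needed for the derivative?}

Three lines of earlier work bear on this question.
\begin{description}
 \item[Bounds for derivatives:] Like~\eqref{eq:KO}, the a priori bounds for low-rank directions~\cite{CK,KKRS,Kressner} and for gradients of quadratic forms~\cite{SBL} rest on approximation over the numerical range or the spectral interval. Scieur et al.~\cite{Scieur} study differentiated first-order methods through residual polynomials and their derivatives on an interval.
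 \item[Adaptive bounds for $f(A)\vc b$:] An integral representation of $f$ reduces the Arnoldi error to the errors for shifted linear systems~\cite{CGMM,HL}. These are controlled by the ideal GMRES values~\cite{GT}
 \begin{equation}\label{eq:rho}
  \rho_k(A,z)=\min\{\|p(A)\|: p\in\Pi_k,\ p(z)=1\},
 \end{equation}
 which capture outliers, clusters and superlinear convergence~\cite{BK}. For Stieltjes functions of Hermitian positive definite matrices, the Lanczos method is even near-optimal in its subspace~\cite{ChenPersson,Schweitzer}. Applied to~\eqref{eq:embed}, the reduction leads to $\rho_N(\calA,z)$ and does not relate it to $\rho_k(A,z)$.
 \item[Block triangular matrices:] If $p(A)=0$ then $p(\calA)^2=0$, so exact termination is delayed by at most a factor two. Comparisons before termination are known for block preconditioners, where one diagonal block is the identity~\cite{SSR}. We are not aware of such a comparison for $\calA$.
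\end{description}
The squaring argument breaks down when $p(A)$ is merely small.

\begin{example}\label{ex:square}
Let $p(x)=(1-x/100)(1-2x/3)^{k-1}$, and let $\lambda>100$ satisfy $|p(\lambda)|=3^{1-k}$. If $A$ is symmetric with one eigenvalue $\lambda$ and all others in $[1,2]$, then $\|p(A)\|=3^{1-k}$. For $E=I$, however,
$\|p(\calA)^2\|\ge 2|p(\lambda)p'(\lambda)|\ge 21^{k-1}/50$.
\end{example}

In this work, we determine the cost of suppressing such growth when it can occur on many scales at once. The upper bound is Theorem~\ref{thm:main}. For arbitrary $A$, and without any change to the method of~\cite{KO}, the bound for $f(A)\vc b$ in terms of $\rho_k(A,z)$, $z\notin W(A)$, carries over to $\vc v_N$ once $N$ is of order $k\log(2+k\log2\kappa)$. This is $\calO(k\log k)$ whenever the condition number $\kappa$ defined in~\eqref{eq:kappa} is at most exponential in a fixed power of $k$. The proof rests on Theorem~\ref{thm:block}, which compares~\eqref{eq:rho} for any block triangular matrix and its block diagonal part when $z$ is outside the numerical range of the former.

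Theorem~\ref{thm:lower} shows that order $k\log k$ is necessary, already for symmetric positive definite $A$ and for each of the functions $x^{-1}$, $x^{\pm1/2}$ and $\log x$. This lower bound extends to all four approaches compared in~\cite{KO}, including finite differences and the complex step. Theorem~\ref{thm:quadratic} shows that the condition on the numerical range is essential: without it, ideal GMRES for $\calA$ can take order $k^2$ steps on well-conditioned matrices. Finally, Section~\ref{sec:avoid} shows that the logarithmic delay is not inherent in the problem, at least for real symmetric $A$ and high accuracy.

All results assume exact arithmetic, and we make no attempt to optimize absolute constants. We do not know whether the doubly logarithmic dependence on $\kappa$ is needed. When the spectrum offers nothing to adapt to,~\eqref{eq:KO} can be the better bound.

\section{Krylov subspace approximation with logarithmic delay}

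\subsection{Preliminaries}\label{sec:prelim}

Let $\calK_N(B,\vc c)=\{q(B)\vc c:q\in\Pi_{N-1}\}$. For $z\notin W(B)$ we set
\[
 d(B,z)=\dist(z,W(B)),\qquad \kappa(B,z)=\|zI-B\|/d(B,z)\ge1 .
\]
The following form of C\'ea's lemma is standard.

\begin{lemma}\label{lem:cea}
Let $z\notin W(B)$, and let $Q$ be an orthonormal basis of a subspace containing $\calK_N(B,\vc c)$. Then
\[
 \|(zI-B)^{-1}\vc c-Q(zI-Q^*BQ)^{-1}Q^*\vc c\|\le\frac{\kappa(B,z)}{d(B,z)}\,\rho_N(B,z)\|\vc c\|.
\]
\end{lemma}

\begin{proof}
Denote the two vectors by $\vc x$ and $\tilde{\vc x}$, and let $p$ attain $\rho_N(B,z)$. Then $\vc x-p(B)\vc x\in\calK_N(B,\vc c)$, and $(zI-B)(\vc x-\tilde{\vc x})$ is orthogonal to the range of $Q$. Hence
\[
 d(B,z)\|\vc x-\tilde{\vc x}\|^2\le|(\vc x-\tilde{\vc x})^*(zI-B)(\vc x-\tilde{\vc x})|
 =|(p(B)\vc x)^*(zI-B)(\vc x-\tilde{\vc x})| .
\]
The claim follows from $\|\vc x\|\le\|\vc c\|/d(B,z)$.
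\end{proof}

We abbreviate $d(z)=d(A,z)$, fix $x_0\in W(A)$, and write $f$ near $W(A)$ as
\begin{equation}\label{eq:f}
 f(x)=f(x_0)+\int_\Gamma\Big(\frac1{z-x}-\frac1{z-x_0}\Big)\dd\mu(z),
 \qquad m_f:=\int_\Gamma\frac{|\dd\mu(z)|}{d(z)^2}<\infty .
\end{equation}
Here $\Gamma$ is a closed set disjoint from $W(A)$ and $\mu$ is a locally finite complex measure. By Cauchy's formula, every $f$ analytic near $W(A)$ has such a representation. Associated with it is the finite number
\begin{equation}\label{eq:kappa}
 \kappa=\sup_{z\in\Gamma}\kappa(A,z).
\end{equation}
For Hermitian positive definite $A$ and $\Gamma=(-\infty,0]$, this is the usual condition number of $A$. If $Q$ is an orthonormal basis of $\calK_k(A,\vc b)$, integrating Lemma~\ref{lem:cea} gives the ideal GMRES bound for the Arnoldi method,
\begin{equation}\label{eq:fAb}
 \|f(A)\vc b-Qf(Q^*AQ)Q^*\vc b\|\le\kappa\|\vc b\|\int_\Gamma\frac{\rho_k(A,z)}{d(z)}\,|\dd\mu(z)| .
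\end{equation}

The modified Arnoldi method~\cite{KO} uses orthonormal bases $U$ and $V$ of
\begin{equation}\label{eq:spaces}
 \{L_q(A,E)\vc b:q\in\Pi_{N-1}\}\quad\text{and}\quad\calK_N(A,\vc b),
\end{equation}
the top and bottom halves of $\calK_N\big(\calA,\big[\begin{smallmatrix}0\\ \vc b\end{smallmatrix}\big]\big)$. With $\calU=\diag(U,V)$, it returns the top half $\vc v_N$ of $\calU f(\calU^*\calA\,\calU)\,\calU^*\big[\begin{smallmatrix}0\\ \vc b\end{smallmatrix}\big]$.

Let $\HH=\{x\in\C:\mathrm{Re}\,x\ge0\}$, and call $B$ accretive if $W(B)\subset\HH$. We use two known inequalities for rational functions $g$. The first is due to von Neumann~\cite{vN} and the second to Crouzeix and Palencia~\cite{CP}:
\begin{align}
 \|g(B)\|&\le\sup_{\HH}|g| &&\text{if $B$ is accretive and $g$ is bounded on $\HH$},\label{eq:vN}\\
 \|g(B)\|&\le(1+\sqrt2)\sup_{W(B)}|g| &&\text{if $g$ has no poles in $W(B)$}.\label{eq:CP}
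\end{align}

\subsection{Residual polynomials: Normalization and damping}

For a polynomial $P$, let $P^\#(x)=\overline{P(-\bar x)}$ be its reflection in the imaginary axis. We first replace a given polynomial by one of regular growth, using a Fej\'er--Riesz factorization.

\begin{lemma}\label{lem:normal}
For every nonconstant $u\in\Pi_k$ there is a nonconstant $P\in\Pi_k$, with all zeros in the open right half-plane, that has the following properties.
\begin{enumerate}
 \item[(i)] $|P|\ge\max\{1,|u|\}$ on the closed left half-plane.
 \item[(ii)] $\|P(B)\|\le1+\|u(B)\|$ for every accretive $B$.
 \item[(iii)] $\Theta(a):=\log|P(-a)|$ increases strictly to infinity on $[0,\infty)$, and
 \[ \Theta(a)\le\min\{a\,\Theta(1),\ \Theta(1)+k\log a\}\quad\text{for } a\ge1. \]
 \item[(iv)] $\max\{1,|P(x)|\}\le|P^\#(x)|\le e^{2\Theta(|x|)}$ for $x\in\HH$.
\end{enumerate}
\end{lemma}

\begin{proof}
The polynomial $1+uu^\#$ equals $1+|u|^2$ on the imaginary axis, and its zeros are symmetric about that axis. It therefore factors as $PP^\#$ with $P(x)=c\prod_j(x-x_j)$, $\mathrm{Re}\,x_j>0$ and $\deg P=\deg u$. The maximum principle for $1/P$ and $u/P$ gives~(i). By reflection, $1/P^\#$ and $u^\#/P^\#$ are bounded by $1$ on $\HH$. Thus~(ii) follows from~\eqref{eq:vN} and
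\[
 P=1/P^\#+u\cdot u^\#/P^\# .
\]
Each factor $|a+x_j|$ increases strictly in $a\ge0$ and is at most $a|1+x_j|$ for $a\ge1$. Moreover, $\log|P|$ is nonnegative and harmonic in the left half-plane, so Harnack's inequality yields $\Theta(a)\le a\Theta(1)$. This proves~(iii).

For $x\in\HH$ we have $|x-x_j|\le|x+\bar x_j|$, which together with~(i) gives the first inequality in~(iv). The polynomial $P^\#(x)P(-x)=|c|^2\prod_j(x+\bar x_j)(x+x_j)$ has nonnegative coefficients. Its modulus at $x$ is therefore at most its value at $|x|$, which is $e^{2\Theta(|x|)}$. Since $|P(-x)|\ge1$, the second inequality follows.
\end{proof}

As in Example~\ref{ex:square}, evaluating $P$ at a block triangular matrix can produce huge off-diagonal blocks. The next lemma shows that a fixed power of $1/P^\#$ damps these blocks for all powers of $P$ at once.

\begin{lemma}\label{lem:damp}
Let $P$ be as in Lemma~\ref{lem:normal}. Let $\calT$ be accretive and block upper triangular, with square diagonal blocks $T_1,\dots,T_r$ satisfying $\|P(T_i)\|\le2$. Then
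\[
 \|P^\#(\calT)^{-r}P(\calT)^j\|\le6^r4^j\qquad\text{for all } j\ge0 .
\]
\end{lemma}

\begin{proof}
Fix $w\in\C$ with $|w|=1/4$ and set
\[
 \chi=1/P^\#,\qquad Y=\chi\cdot(1-wP),\qquad H_r=\chi^{r-1}/(1-wP).
\]
On $\HH$ we have $|\chi|\le1$ and $|Y|\le5/4$. The spectral radius of $P(\calT)$ is at most $2$, so $H_r(\calT)$ is defined, and $\|H_1(T_i)\|\le2$ by a Neumann series. We show $\|H_r(\calT)\|\le6^r$ by induction on $r$; the case $r=1$ has just been settled.

For $r\ge2$, write $\calT=\big[\begin{smallmatrix}S&*\\0&T_r\end{smallmatrix}\big]$. Both $S$ and $T_r$ are accretive. Let $[g]$ denote the upper right block of $g(\calT)$, so that $[gh]=g(S)[h]+[g]h(T_r)$. From $H_r=\chi^{r-1}H_1$, $\chi^{r-1}=H_{r-1}Y$ and $YH_1=\chi$ we obtain
\[
 [H_r]=H_{r-1}(S)\big([\chi]-[Y]H_1(T_r)\big)+[\chi^{r-1}]H_1(T_r).
\]
By~\eqref{eq:vN} and the induction hypothesis, $\|[H_r]\|\le\frac72\,6^{r-1}+2$. The diagonal blocks $\chi(S)H_{r-1}(S)$ and $\chi(T_r)^{r-1}H_1(T_r)$ have norm at most $6^{r-1}$. Hence $\|H_r(\calT)\|\le\frac92\,6^{r-1}+2\le6^r$.

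As a function of $w$, the matrix $H_r(\calT)=\sum_jw^j\chi(\calT)^{r-1}P(\calT)^j$ is analytic for $|w|<1/2$. Cauchy's estimate on $|w|=1/4$ and $\|\chi(\calT)\|\le1$ give the claim.
\end{proof}

\subsection{Residual polynomials: Block triangular matrices}

It remains to imitate the damping factor $1/P^\#$ by a polynomial. This is a multiplier problem, similar in spirit to those of Beurling and Malliavin~\cite{BM} and to the construction of fast decreasing polynomials~\cite{IT}. Here, however, decay must be achieved on a matrix about which we know only that $P$ is bounded on its diagonal blocks. The following lemma treats one scale: where $P$ has grown to $e^t$, a rational function of degree about $t/6$ equals a polynomial of degree at most $k$ plus a tiny multiple of $P$.

\begin{lemma}\label{lem:cutoff}
Let $P$ be as in Lemma~\ref{lem:normal}, let $a\ge4$, and suppose that $t=\Theta(a)\ge1000$. There are rational functions $\phi,\psi$ whose only pole is $-a$, such that $h=\phi-P\psi\in\Pi_k$ and
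\begin{enumerate}
 \item[(i)] $\phi(-1)\ge1$ and $|\psi(-1)|\le e^{-t/5}$;
 \item[(ii)] $|\phi(x)|+8|\psi(x)|\le1+e^{-t/5}$ for $x\in\HH$;
 \item[(iii)] $|\phi(x)|+8|\psi(x)|\le e^{-t/20}$ for $x\in\HH$ with $|x|\ge a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m=\lceil t/6\rceil$ and $\phi(x)=(1+x/a)^{-m}$, and let $\psi$ be the principal part of $\phi/P$ at $-a$. Then $h=P\cdot(\phi/P-\psi)$ has no finite poles. Since $\phi$ and $\psi$ vanish at infinity, $h\in\Pi_k$. For $|x+a|>a/2$,
\[
 \psi(x)=\frac1{2\pi\mathrm i}\oint_{|\zeta+a|=a/2}\frac{\phi(\zeta)}{P(\zeta)}\,\frac{\dd\zeta}{x-\zeta}.
\]
On this circle $|\phi|=2^m$, and Harnack's inequality in the disk $|\zeta+a|<a$ gives $\log|P|\ge t/3$. If $\mathrm{Re}\,x\ge-1$, then $|x-\zeta|\ge a/4$ and therefore
\[
 8|\psi(x)|\le16\cdot2^me^{-t/3}\le32\cdot2^{t/6}e^{-t/3}\le e^{-t/5}.
\]
Clearly $\phi(-1)\ge1$ and $|\phi|\le1$ on $\HH$, which proves~(i) and~(ii). If $x\in\HH$ and $|x|\ge a$, then $|\phi(x)|\le2^{-m/2}\le2^{-t/12}$. Since $2^{-t/12}+e^{-t/5}\le e^{-t/20}$ for $t\ge1000$, we obtain~(iii).
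\end{proof}

We use this lemma once for each doubling of $\Theta$. The number of doublings is the logarithm in the following theorem.

\begin{theorem}\label{thm:block}
There is an absolute constant $C$ with the following property. Let $\calT$ be block upper triangular with $r$ square diagonal blocks, let $\calD$ be its block diagonal part, and let $z\notin W(\calT)$. If $\rho_k(\calD,z)\le\eps$ for some $0<\eps\le1/2$, then
\[
 \rho_N(\calT,z)\le\eps\qquad\text{for all}\quad
 N\ge C\,r\,k\log\Big(2+\frac{k\log(2\kappa(\calT,z))}{\log(1/\eps)}\Big).
\]
\end{theorem}

\begin{proof}
Raising the optimal polynomial to the power $145$ multiplies both $k$ and $\log(1/\eps)$ by $145$, so we may assume $\log(1/\eps)\ge100$. All quantities are invariant under affine changes of variable. We may thus assume that $z=-1$ and that $0$ is the point of $W(\calT)$ closest to $z$. By convexity of $W(\calT)$, the matrix $\calT$ is accretive. With $\kappa_0=\kappa(\calT,z)$, every $x\in W(\calT)$ satisfies $|x|\le|x+1|\le\kappa_0$.

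Let $p$ attain $\rho_k(\calD,-1)$ and apply Lemma~\ref{lem:normal} to $u=p/\eps$. The resulting polynomial $P$ satisfies
\[
 \|P(\calD)\|\le2,\qquad \ell:=\Theta(1)\ge\log(1/\eps)\ge100 .
\]
For $i\ge1$, set $t_i=5\cdot2^i\ell$ and define $a_i$ by $\Theta(a_i)=t_i$. Let $J\ge1$ be minimal with $t_{J+1}\ge\ell+k\log\kappa_0$. Then
\[
 J\le1+\log_2\big(1+k\log(\kappa_0)/\ell\big),
\]
and Lemma~\ref{lem:normal}(iii) shows that $a_i\ge10$ and $a_{J+1}\ge\kappa_0$. Let $h_i=\phi_i-P\psi_i$ be given by Lemma~\ref{lem:cutoff} for $a=a_i$, and define
\[
 q=P^{22r}\prod_{i=1}^Jh_i^{80r}.
\]
Since $\deg q\le(22+80J)rk$, it suffices to prove $\|q(\calT)\|\le\eps|q(-1)|$.

By Lemma~\ref{lem:cutoff}(i), $|h_i(-1)|\ge1-e^{\ell-t_i/5}\ge1-e^{-t_i/10}$. As $t_i\ge500\cdot2^i$, this gives
\begin{equation}\label{eq:qvalue}
 |q(-1)|\ge e^{22r\ell-r}.
\end{equation}

To bound $q(\calT)$, we first show that
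\begin{equation}\label{eq:multiplier}
 |P^\#(x)|^r\prod_{i=1}^J\big(|\phi_i(x)|+8|\psi_i(x)|\big)^{80r}\le e^{20r\ell+r}\qquad\text{for }x\in W(\calT).
\end{equation}
By Lemma~\ref{lem:cutoff}(ii), the product over any subset of the indices is at most $e^r$. If $|x|\le a_1$, then Lemma~\ref{lem:normal}(iv) gives $|P^\#(x)|^r\le e^{2rt_1}=e^{20r\ell}$. Otherwise $a_i\le|x|\le a_{i+1}$ for some $i\le J$. In that case $|P^\#(x)|^r\le e^{2rt_{i+1}}=e^{4rt_i}$, while the $i$th factor of the product is at most $e^{-4rt_i}$ by Lemma~\ref{lem:cutoff}(iii). This proves~\eqref{eq:multiplier}.

Now expand $\prod_i(\phi_i-w\psi_i)^{80r}=\sum_jg_jw^j$ in powers of $w$. Cauchy's estimate on $|w|=8$ and~\eqref{eq:multiplier} show that $|g_j\cdot(P^\#)^r|\le8^{-j}e^{20r\ell+r}$ on $W(\calT)$. Substituting $w=P$ yields
\[
 q=\sum_j\big(g_j\cdot(P^\#)^r\big)\cdot\big((P^\#)^{-r}P^{22r+j}\big).
\]
We evaluate at $\calT$, bounding the first factor by~\eqref{eq:CP} and the second by Lemma~\ref{lem:damp}:
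\[
 \|q(\calT)\|\le(1+\sqrt2)\,e^{20r\ell+r}\,6^r\sum_{j\ge0}8^{-j}4^{22r+j}\le5\,(6\cdot4^{22}e)^re^{20r\ell}.
\]
Together with~\eqref{eq:qvalue} and $30\cdot4^{22}e^2<e^{100}\le e^\ell$, this gives $\|q(\calT)\|/|q(-1)|\le e^{-r\ell}\le\eps$.
\end{proof}

Only $r=2$ is needed below. Larger $r$ covers, for example, the block bidiagonal matrices that encode higher derivatives of $f(A+tE)$; see~\cite{NH}.

\subsection{Convergence analysis}

We can now transfer~\eqref{eq:fAb} to the derivative. No normality of $A$ and no restriction on the size or rank of $E$ is required.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $A,E\in\C^{n\times n}$, $\vc b\in\C^n$ and $k\ge1$, and let $f$, $\kappa$ be as in~\eqref{eq:f}, \eqref{eq:kappa}. For every $N\ge Ck\log(2+k\log2\kappa)$, the modified Arnoldi approximation satisfies
\begin{equation}\label{eq:main}
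 \|L_f(A,E)\vc b-\vc v_N\|\le16\,\kappa\,\|E\|\,\|\vc b\|\int_\Gamma\frac{\rho_k(A,z)}{d(z)^2}\,|\dd\mu(z)| .
\end{equation}
If $\rho_k(A,z)\le\eps$ on $\Gamma$ for some $0<\eps\le1/2$, then~\eqref{eq:main} already holds for
\begin{equation}\label{eq:steps}
 N\ge Ck\log\Big(2+\frac{k\log2\kappa}{\log(1/\eps)}\Big).
\end{equation}
\end{theorem}

\begin{proof}
We may assume $E\ne0$. The matrix $\calU^*\calA\,\calU$ is block triangular and its eigenvalues lie in $W(A)$. By~\eqref{eq:f}, the error equals $\int_\Gamma\vc e(z)\,\dd\mu(z)$ with
\[
 \vc e(z)=(zI-A)^{-1}E(zI-A)^{-1}\vc b-U(zI-U^*AU)^{-1}U^*EV(zI-V^*AV)^{-1}V^*\vc b .
\]
Fix $z\in\Gamma$, set $\alpha=d(z)/\|E\|$, and let $\calA_\alpha$ be $\calA$ with $E$ replaced by $\alpha E$. This replacement leaves the spaces~\eqref{eq:spaces} unchanged and multiplies $\vc e(z)$ by $\alpha$. For a unit vector with halves $\vc x_1,\vc x_2$, we have $\vc x_1^*A\vc x_1+\vc x_2^*A\vc x_2\in W(A)$ by convexity, and $\alpha|\vc x_1^*E\vc x_2|\le d(z)/2$. Therefore
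\[
 d(\calA_\alpha,z)\ge d(z)/2,\qquad\kappa(\calA_\alpha,z)\le2(\kappa+1)\le4\kappa .
\]
Lemma~\ref{lem:cea} with $B=\calA_\alpha$ and $Q=\calU$ gives
\[
 \alpha\|\vc e(z)\|\le\frac{8\kappa}{d(z)}\,\rho_N(\calA_\alpha,z)\|\vc b\|.
\]
If $\rho_k(A,z)\le1/2$, we apply Theorem~\ref{thm:block} with $\calD=\diag(A,A)$ and tolerance $\rho_k(A,z)$, or an arbitrarily small tolerance if this value is zero. After enlarging $C$, either assumption on $N$ yields $\rho_N(\calA_\alpha,z)\le\rho_k(A,z)$. If $\rho_k(A,z)>1/2$, then $\rho_N(\calA_\alpha,z)\le1<2\rho_k(A,z)$. In both cases $\|\vc e(z)\|\le16\kappa\|E\|\|\vc b\|\rho_k(A,z)/d(z)^2$, and integration completes the proof.
\end{proof}

Thus any estimate of $\rho_k(A,z)$ outside $W(A)$, whether it comes from outliers, an eigenvalue distribution or pseudospectra, is also an estimate for the derivative. The polynomial constructed in Theorem~\ref{thm:block} serves only the analysis and is never computed.

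\section{Lower bounds}

\subsection{Logarithmic delay for symmetric positive definite matrices}

In this section, $f$ or $-f$ has the form~\eqref{eq:f} for $x>0$, with $\Gamma=(-\infty,0]$ and a nonzero positive measure $\mu$. Equivalently,
\begin{equation}\label{eq:stieltjes}
 f'(x)=\pm\int_{(-\infty,0]}\frac{\dd\mu(z)}{(x-z)^2},\qquad x>0 .
\end{equation}
This class contains all nonconstant Stieltjes functions, $\log x$, and $x^\alpha$ for $-1\le\alpha<1$, $\alpha\ne0$. One family of matrices serves for all of them.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For integers $2\le s\le G$, let $k=(4^{G+1}-1)/3$ and $\eps=\exp(-4^s)$. There exist real $A,E,\vc b$ of dimension $n\le(G+1)k$, with $\|E\|=1$ and $\|\vc b\|\le2$, such that
\begin{enumerate}
 \item[(i)] $A$ is diagonal with smallest eigenvalue $3/2$ and condition number at most $2k^{116}$, and $\rho_k(A,z)\le\eps/(1+2|z|/3)$ for all $z\le0$;
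 \item[(ii)] for every $f$ satisfying~\eqref{eq:stieltjes} and every $1\le N\le\frac12k\log\big(2+k/\log(1/\eps)\big)$,
 \[
  \min_{q\in\Pi_{N-1}}\|L_f(A,E)\vc b-L_q(A,E)\vc b\|\ge c\int_{(-\infty,0]}e^z\,\dd\mu(z).
 \]
\end{enumerate}
\end{theorem}

For $G=2s$ we have $\sqrt k/2\le\log(1/\eps)\le\sqrt k$. By~(i) and~\eqref{eq:fAb}, $k$ Lanczos steps then approximate $f(A)\vc c$, for every unit vector $\vc c$, with error at most $3k^{116}e^{-\sqrt k/2}|f'(3/2)|$. This tends to zero as $k\to\infty$. By~(ii) and~\eqref{eq:spaces}, the error of $\vc v_N$ stays above a constant depending only on $f$ for all $N\le\frac14k\log k$. More generally,~(ii) matches~\eqref{eq:steps} up to a constant factor whenever $\log(1/\eps)\le k/\log k$.

The proof tests the error against a divided difference, as in Greenbaum's lower bound for conjugate gradients~\cite{Greenbaum}. The spectrum consists of tiny clusters on geometrically growing scales. Spectra of this kind were used by Musco, Musco and Sidford~\cite{MMS} to study the Lanczos method in finite precision. In our construction, the number of eigenvalues per cluster increases by one from each scale to the next.

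\begin{lemma}\label{lem:dual}
Let $0<\lambda_1<\dots<\lambda_n$ with $n\ge2$, and set
\[
 \omega(x)=\prod_{l=1}^n(1-x/\lambda_l),\qquad\Delta_l=\lambda_{l+1}-\lambda_l,\qquad
 \gamma_l=\frac{\Delta_l^2}{\max_{[\lambda_l,\lambda_{l+1}]}|\omega|}.
\]
Then every function $u$, with divided differences $u[\lambda_l,\lambda_{l+1}]$, satisfies
\[
 \Big|\sum_{l=1}^n\frac{u(\lambda_l)}{\omega'(\lambda_l)}\Big|\le\frac12\sum_{l=1}^{n-1}\gamma_l\,\big|u[\lambda_l,\lambda_{l+1}]\big| .
\]
\end{lemma}

\begin{proof}
Let $S_l=\sum_{i\le l}1/\omega'(\lambda_i)$. Since $S_n=0$, summation by parts turns the sum on the left into $-\sum_{l<n}S_l\Delta_l\,u[\lambda_l,\lambda_{l+1}]$. For $\lambda_l<y<\lambda_{l+1}$, the residue theorem gives $S_l=\frac1{2\pi}\int_\R\dd t/\omega(y+\mathrm it)$. Passing from $y$ to $y+\mathrm it$ does not decrease the modulus of any factor of $\omega$. It multiplies each of the two factors belonging to $\lambda_l,\lambda_{l+1}$ by at least $(1+t^2/\Delta_l^2)^{1/2}$ in modulus. Hence $|S_l|\le\Delta_l/(2|\omega(y)|)$, and we optimize over $y$.
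\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: The residual polynomial.} Let $R=e^{160}$ and $k_g=4^g$. For $g=0,\dots,G$, divide $I_g=[R^g,2R^g]$ into $k_g$ cells of equal length. Let $p\in\Pi_k$ vanish at the $k$ midpoints of these cells and satisfy $p(0)=1$. Define
\[
 \sigma_g=\sum_{j=1}^gj\,k_{g-j},\qquad\tau_g=\sum_{j=1}^gj^2k_{g-j},\qquad M_g=e^{-6k_g}R^{\sigma_g}.
\]
We have $\sum_{j\ge1}j4^{-j}=\frac49$ and $\sum_{j\ge1}j(2-j)4^{-j}=\frac4{27}$, and only the first term of the latter series is positive. Consequently, for $g\ge1$,
\begin{equation}\label{eq:sigma}
 \tfrac14k_g\le\sigma_g\le\tfrac49k_g,\qquad2\sigma_g-\tau_g\ge\tfrac18k_g,\qquad M_g\ge e^{34k_g}.
\end{equation}
Also $M_0=e^{-6}>\eps$. For $y\in I_g$ and $j\ge1$,
\begin{equation}\label{eq:factors}
 \tfrac14R^j\le|1-y/x|\le2R^j\ \ \text{if }x\in I_{g-j},\qquad
 |1-y/x|\ge\exp(-4R^{-j})\ \ \text{if }x\in I_{g+j}.
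\end{equation}
We claim that, if $y$ lies in a cell of $I_g$ with midpoint $x$ and half-width $w=R^g/(2k_g)$, then
\begin{equation}\label{eq:plower}
 |p(y)|\ge M_g|y-x|/w .
\end{equation}
Suppose that $I_g$ has $\alpha$ midpoints to the left of $x$ and $\beta$ to the right. The $i$th one on either side has distance at least $iw$ from $y$. Moreover, $\alpha!\,\beta!\ge(k_g-1)!/2^{k_g-1}\ge(k_g/(4e))^{k_g}$. The zeros in $I_g$ therefore contribute at least
\[
 \frac{|y-x|}{w}\cdot\frac{\alpha!\,\beta!}{(4k_g)^{k_g}}\ge\frac{|y-x|}{w}\,e^{-4k_g}
\]
to $|p(y)|$. By~\eqref{eq:factors}, the zeros below $I_g$ contribute at least $4^{-k_g/3}R^{\sigma_g}\ge e^{-k_g}R^{\sigma_g}$, and those above contribute at least $\exp(-4k_g\sum_{j\ge1}(4/R)^j)\ge e^{-k_g}$. This proves~\eqref{eq:plower}.

\emph{Step 2: The matrices.} At the two ends of each cell, $p$ has opposite signs and modulus greater than $\eps$. As there are $k$ cells, $p$ takes each value in $[0,\eps]$ exactly once in each cell, at an interior point. Let $\lambda_1<\dots<\lambda_n$ consist of the zeros of $p$ and, for each $i=s,\dots,G$, the solutions of $p(x)=\eps/i$ in $I_i\cup\dots\cup I_G$. A cell of $I_g$ contains one of these points if $g<s$, and $g-s+2$ of them otherwise. Set
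\[
 A=\diag(\lambda_1,\dots,\lambda_n),\qquad E=\sum_{l<n}\vc e_{l+1}\vc e_l^T,\qquad\vc b=(1,\tfrac12,\dots,\tfrac1n)^T .
\]
Then $n\le(G+1)k$, $\lambda_1=3/2$ and $\lambda_n\le2R^G\le2k^{116}$. Furthermore, $\|p(A)\|\le\eps$ and $p(z)\ge1+2|z|/3$ for $z\le0$. This proves~(i). Using $k\le\frac43k_G$, we also find
\begin{equation}\label{eq:n}
 n-1\ge(G-s+2)k_G\ge\tfrac12k\log(2+k/4^s).
\end{equation}

\emph{Step 3: The weights $\gamma_l$.} Factor $\omega=p\prod_{i=s}^G\omega_i$, where $\omega_i(0)=1$ and the zeros of $\omega_i$ are the eigenvalues at which $p=\eps/i$. Let $y\in I_g$. At most $j$ of the polynomials $\omega_i$ with $i>g$ have zeros in $I_{g+j}$. By~\eqref{eq:factors}, their product has modulus at least $\exp(-4k_g\sum_{j\ge1}j(4/R)^j)\ge e^{-k_g}$ at $y$.

For $s\le i\le g$, the polynomial $\omega_i$ arises from $(p-\eps/i)/(1-\eps/i)$ by removing the factors whose zeros lie in $I_0,\dots,I_{i-1}$. Zeros in $I_{g-j}$ are removed for at most $j$ values of $i$. The product of all removed factors thus has modulus at most $2^{\sigma_g}R^{\tau_g}\le e^{k_g}R^{\tau_g}$ at $y$. Hence
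\begin{equation}\label{eq:omega}
 |\omega(y)|\ge
 \begin{cases}
  e^{-k_g}|p(y)|,&g<s,\\[1mm]
  e^{-2k_g}R^{-\tau_g}\,|p(y)|\prod_{i=s}^g|p(y)-\eps/i|,&g\ge s.
 \end{cases}
\end{equation}
Now let $l<n$ and $\lambda_l\in I_g$. We distinguish two cases.
\begin{description}
 \item[Same cell:] If $\lambda_{l+1}$ lies in the cell of $\lambda_l$, then $g\ge s$, and $\Delta_l\le R^g/M_g$ by~\eqref{eq:plower}. The values $p(\lambda_l)$ and $p(\lambda_{l+1})$ are distinct elements of $\{0,\eps/g,\dots,\eps/s\}$, a set whose points are at least $\eps/g^2$ apart. At some $y\in[\lambda_l,\lambda_{l+1}]$, the value $p(y)$ therefore has distance at least $\eps/(2g^2)$ from this set. Since $(g-s+2)k_s\le2k_g$ and $g\log(2g^2)\le k_g$, we have $(\eps/(2g^2))^{g-s+2}\ge e^{-3k_g}$. By~\eqref{eq:omega},
 \[ \gamma_l\le R^{2g}M_g^{-2}e^{5k_g}R^{\tau_g}. \]
 \item[Different cells:] Here $\Delta_l\le2R^{g+1}$. We take for $y$ the right endpoint of the cell of $\lambda_l$, where $|p(y)|\ge M_g$. If $g<s$, then $\gamma_l\le4R^{2g+2}e^{k_g}/M_g$. If $g\ge s$, then every factor $|p(y)-\eps/i|$ is at least $M_g/2\ge1$, and there is at least one such factor. Thus
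 \[ \gamma_l\le8R^{2g+2}M_g^{-2}e^{2k_g}R^{\tau_g}. \]
\end{description}
For $g\ge1$,~\eqref{eq:sigma} gives $M_g^{-2}R^{\tau_g}=e^{12k_g}R^{\tau_g-2\sigma_g}\le e^{-8k_g}$. In all cases, including $g=0$, we conclude that $\gamma_l\le e^{12}R^{2g+2}e^{-3k_g}$. Since $\lambda_l\in I_g$ implies $l\le2(g+1)k_g$,
\begin{equation}\label{eq:gammasum}
 \sum_{l<n}l\,\gamma_l\le C_1:=4e^{12}\sum_{g=0}^\infty(g+1)^2\,16^gR^{2g+2}e^{-3\cdot4^g}<\infty .
\end{equation}
The constant $C_1$ does not depend on $s$ or $G$.

\emph{Step 4: The error.} We may assume the plus sign in~\eqref{eq:stieltjes}. Let $q\in\Pi_{N-1}$ and $u=f-q$. By~\eqref{eq:n}, $q\in\Pi_{n-2}$, so $\sum_lq(\lambda_l)/\omega'(\lambda_l)=0$. The partial fraction expansion of $1/\omega$ and~\eqref{eq:f} give
\[
 \sum_{l=1}^n\frac{u(\lambda_l)}{\omega'(\lambda_l)}=\int_{(-\infty,0]}\frac{\dd\mu(z)}{\omega(z)}\ge\int_{(-\infty,0]}e^z\,\dd\mu(z),
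\]
where the inequality uses $\sum_l1/\lambda_l\le\frac23+\sum_{g\ge1}(g+1)(4/R)^g\le1$. Because $A$ is diagonal, entry $l+1$ of $L_u(A,E)\vc b$ equals $u[\lambda_l,\lambda_{l+1}]/l$. By Lemma~\ref{lem:dual} and~\eqref{eq:gammasum}, the left-hand side is thus at most $\frac12C_1\|L_u(A,E)\vc b\|$. This proves~(ii) with $c=2/C_1$.
\end{proof}

Theorem~\ref{thm:lower} applies directly to the standard and the modified Arnoldi method for $\calA$, as both return a vector in the first space of~\eqref{eq:spaces}. To cover the other two approaches discussed in~\cite{KO}, consider
\[
 \hat A=\begin{bmatrix}A&0\\0&A\end{bmatrix},\qquad\hat E=\begin{bmatrix}0&E\\0&0\end{bmatrix},\qquad\hat{\vc b}=\begin{bmatrix}0\\ \vc b\end{bmatrix}.
\]
The matrix $\hat A$ still satisfies~(i), and the top half of $L_f(\hat A,\hat E)\hat{\vc b}$ is $L_f(A,E)\vc b$. For every $\delta\in\C$, the top half of $q(\hat A+\delta\hat E)\hat{\vc b}$ is exactly $\delta L_q(A,E)\vc b$. Since the data are real, any finite difference or complex step quotient formed from $N$-step Arnoldi approximations has a top half $L_q(A,E)\vc b$ with $q\in\Pi_{N-1}$. It obeys the bound in~(ii) for every step size.

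\subsection{Quadratic delay for shifts inside the numerical range}

One might hope to replace $d(\calT,z)$ in Theorem~\ref{thm:block} by the smallest singular value of $zI-\calT$. The next result rules this out, because its matrices $\calA$ have uniformly bounded condition numbers.

\begin{theorem}\label{thm:quadratic}
There is an absolute constant $c>0$ with the following property. For $0<\eps\le1/2$ and $k\ge c^{-1}\log(1/\eps)$, there exist $A$ with singular values in $[1/4,3/2]$ and $E$ with $\|E\|\le1$ such that
\[
 \rho_k(A,0)\le\eps,\qquad\text{but}\qquad\rho_N(\calA,0)>1/2\quad\text{for all }N\le ck^2/\log(1/\eps).
\]
\end{theorem}

\begin{proof}
Set $\zeta=e^{2\pi\mathrm i/k}$, $m=\lfloor k/26\rfloor$ and $J=\lfloor m\log2/\log(2e/\eps)\rfloor$. For sufficiently small $c$ we have $J\ge ck/\log(1/\eps)\ge1$, so it suffices to treat $N=kJ$.

Let $B$ be upper bidiagonal with diagonal $1,\zeta,\dots,\zeta^m$ and superdiagonal entries $1/2$, and let $F=\vc e_1\vc e_1^T$. The singular values of $B$ lie in $[1/2,3/2]$. Its eigenvalues are distinct $k$th roots of unity, so
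\[
 \mathcal B=\begin{bmatrix}B&F\\0&B\end{bmatrix}\quad\text{satisfies}\quad\mathcal B^k=\begin{bmatrix}I&X\\0&I\end{bmatrix}
\]
for some $X$. The top right entry of $X$ is $2^{-m}$ times the divided difference of $x^k-1$ at $1,1,\zeta,\dots,\zeta^m$. It therefore equals $2^{-m}k/\prod_{j=1}^m(1-\zeta^j)$. From $|1-\zeta^j|\le2\pi m/k<1/4$ we get $\|X\|\ge k2^m$.

Let $s_l=1-\eps l/J$ for $l=1,\dots,J$. Define $A=\bigoplus_\alpha\alpha B$ and $E=\bigoplus_\alpha\alpha F$, where $\alpha$ runs over all $k$th roots of $s_1,\dots,s_J$. These matrices have the stated norm bounds, and $\|I-A^k\|\le\eps$. The matrix $\calA$ is permutation similar to $\bigoplus_\alpha\alpha\mathcal B$.

Suppose that $q\in\Pi_{kJ}$ satisfies $q(0)=1$ and $\|q(\calA)\|\le1/2$. Define $h\in\Pi_J$ by $h(x^k)=\frac1k\sum_{j=1}^kq(\zeta^jx)$. Then $h(0)=1$, and
\[
 h(s_l\mathcal B^k)=\begin{bmatrix}h(s_l)I&s_lh'(s_l)X\\0&h(s_l)I\end{bmatrix}
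\]
has norm at most $1/2$, being an average of matrices $q(\alpha\mathcal B)$. Thus $|h(s_l)|\le1/2$ and $|h'(s_l)|\le1/\|X\|$. Lagrange interpolation of $h'\in\Pi_{J-1}$ at the points $s_l$ gives, for $x\in[0,1]$,
\[
 |h'(x)|\le\frac1{\|X\|}\sum_{l=1}^J\frac{(J/\eps)^{J-1}}{(l-1)!\,(J-l)!}\le\frac{(2e/\eps)^J}{k2^m}\le\frac1k .
\]
Since $k\ge26$, this contradicts $|h(0)-h(s_1)|\ge1/2$.
\end{proof}

\section{Avoiding the delay for symmetric matrices}\label{sec:avoid}

For $f(x)=1/x$, the derivative $-A^{-1}EA^{-1}\vc b$ can be obtained from two consecutive linear solves, and no logarithmic delay occurs. For general $f$, the analogue is to approximate the divided difference $f[x,y]$ by an arbitrary bivariate polynomial, a viewpoint taken from~\cite{Kressner}. In contrast, the subspace~\eqref{eq:spaces} only offers polynomials of the form $q[x,y]$.

Algorithm~\ref{alg:bivariate} learns such a polynomial from one Lanczos run with a random vector. Reusing a Krylov polynomial on other vectors is familiar from hybrid solvers~\cite{NRT}, and the small matrix $F$ is the one used for rank-one directions in~\cite{KKRS,Kressner}. We assume that $A$ has at least $k$ distinct eigenvalues, so that the Lanczos basis has $k$ columns almost surely. The algorithm needs at most $3k$ products with $A$ and $k$ products with $E$.

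\begin{algorithm}
 \caption{Bivariate Lanczos Approximation}\label{alg:bivariate}
 \KwData{$A=A^T\in\R^{n\times n}$, $E\in\C^{n\times n}$, $\vc b\in\C^n$, $k$}
 \KwResult{Approximation $\vc y_k$ to $L_f(A,E)\vc b$}
 Draw $\vc g$ uniformly from the unit sphere of $\R^n$\;
 Run $k$ Lanczos steps to obtain $Q=[\pi_1(A)\vc g,\dots,\pi_k(A)\vc g]$, with $\deg\pi_j=j-1$, and $T=Q^TAQ$\;
 Compute $F=L_f(T,\vc e_1\vc e_1^T)$\;
 Compute $\vc b_j=\pi_j(A)\vc b$ for $j=1,\dots,k$ by the three-term recurrence stored in $T$\;
 Set $\vc w_i=E\sum_jF_{ij}\vc b_j$ for $i=1,\dots,k$\;
 Evaluate $\vc y_k=\sum_i\pi_i(A)\vc w_i$ by Clenshaw's recurrence\;
\end{algorithm}

\begin{theorem}\label{thm:avoid}
Let $A$ be real symmetric with at least $k$ distinct eigenvalues, and let $f$, $m_f$, $\kappa$ be as in~\eqref{eq:f}, \eqref{eq:kappa}. Suppose that $\rho_k(A,z)\le\eps$ on $\Gamma$ and that $\eta:=n^{3/2}\kappa\eps/\delta\le1$ for some $0<\delta<1$. Then, with probability at least $1-\delta$,
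\[
 \|L_f(A,E)\vc b-\vc y_k\|\le3\eta\,m_f\|E\|\|\vc b\|\qquad\text{for all $E$ and $\vc b$}.
\]
\end{theorem}

\begin{proof}
Let $r_z(x)=\sum_i\pi_i(x)\,\vc e_i^T(zI-T)^{-1}\vc e_1$. Since $T$ is symmetric and
$F=\int_\Gamma(zI-T)^{-1}\vc e_1\vc e_1^T(zI-T)^{-1}\dd\mu(z)$, we have
\[
 \vc y_k=\int_\Gamma r_z(A)\,E\,r_z(A)\vc b\,\dd\mu(z).
\]
Set $D_z=(zI-A)^{-1}-r_z(A)$. As $r_z(A)\vc g=Q(zI-T)^{-1}Q^T\vc g$, Lemma~\ref{lem:cea} gives $\|D_z\vc g\|\le\kappa\eps/d(z)$. For a fixed real unit vector $\vc u$, the probability that $|\vc u^T\vc g|\le t$ is at most $t\sqrt n$. With probability at least $1-\delta$, all coordinates of $\vc g$ in a fixed orthonormal eigenbasis of $A$ therefore have modulus at least $\delta n^{-3/2}$. Since $D_z$ is diagonal in this basis, it follows that $\|D_z\|\le\eta/d(z)$ for all $z\in\Gamma$. Consequently,
\[
 \|(zI-A)^{-1}E(zI-A)^{-1}-r_z(A)Er_z(A)\|\le(2\eta+\eta^2)\|E\|/d(z)^2,
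\]
and integration gives the claim.
\end{proof}

For the matrices of Theorem~\ref{thm:lower} with $G=2s$, and for fixed $\delta$, we have $\eta\to0$ as $k\to\infty$. On this family, $3k$ products with $A$ thus achieve an error tending to zero, which methods confined to~\eqref{eq:spaces} cannot achieve within $\frac14k\log k$ steps. This separation concerns exact arithmetic. We make no claim about the numerical stability of Algorithm~\ref{alg:bivariate}.

\end{document}
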